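# State complexity of rare-switching tracking for finite hidden Markov chains: a rounding law near the Bayes error

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the number of internal states needed to track a rarely switching finite Markov chain within a factor $1+\epsilon$ of the causal Bayes error, for small $\epsilon$. The observation laws are distinct and mutually absolutely continuous, and their log-likelihood ratios have an exponential moment. Let $r$ be the switching scale and $L=\log(1/r)$, and let $\epsilon$ vanish more slowly than $(\log L)/L$. For each transition, take the coarsest grid to which its log-likelihood ratio can be rounded with mean-square error $\epsilon$. When all transitions are allowed, the least number of states is $L$ times the sum of the densities of these grids, up to a factor arbitrarily close to one and a constant rescaling of $\epsilon$. For other irreducible chains the upper bound has an additional $O(L)$. The converse covers all homogeneous randomized controllers, and the construction is deterministic.

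Three regimes follow. Order $L$ states suffice exactly when the log-likelihood ratio of every transition is arithmetic. Almost every channel with $d$ outputs requires $L\epsilon^{-(d-1)/(2d)+o(1)}$ states. Log-likelihood ratios with densities require $(c+o(1))L\epsilon^{-1/2}$ states, with $c$ explicit.

**Mathematics Subject Classification (2020).** Primary 62M20; Secondary 62L10, 11J13, 42A45.

**Keywords.** finite-memory inference; hidden Markov models; rare transitions; Diophantine approximation; weak-type inequalities.

## 1 Introduction and results

A Bayesian filter adds log-likelihood ratios. A finite-state controller can imitate it by rounding the ratios to a grid and counting. It could also use uneven confidence levels, state-dependent rules, private coins, or states shared between hypotheses. We compare counting with all of these alternatives when switches are rare and the error is close to optimal. In this regime the memory requirement is governed by the arithmetic of the likelihood ratios.

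The closest earlier work is that of Petkov [1]. For a symmetric hidden bit seen through a binary symmetric channel with log-likelihood ratio $\pm a$, he proved that the nearly-Bayes state coefficient is $2/a$, in an iterated limit. We treat any number of hidden states, general observation laws, and tolerances that shrink with the switching rate. The finiteness of the coefficient in [1] turns out to be exceptional: it fails for almost every finite channel.

**Related work on finite-memory testing and filtering.** Hellman and Cover [2] found the optimal error of a finite-state test between two static hypotheses, with no limit on time; see [3] for a survey. The first-order Bayes error under rare switching is due to Khasminskii and Zeitouni [4]. Feng and Meng [5] round the whole belief vector of a fixed hidden Markov model with positive transitions. For two hidden states and a uniform prediction criterion, they find the necessary number of bits up to a constant factor. Quantization of the observations, rather than of the memory, is studied in [6, 7].

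**Sources of the method.** The posterior covers of Section 2 extend those of [1]. The link between exact tilings and zeros of the Fourier transform is known [8]; we need a quantitative version for approximate, weighted tilings. The rounding density below resembles the least common denominator of Rudelson and Vershynin [9]. Proving a weak-type inequality through an obstacle problem is an idea of Ouyang, Spector and Stockdale [10], and the underlying decomposition has antecedents in [11, 12]. The test function in Lemma 8 is of Ingham's type [13].

### 1.1 Model and conventions

The hidden chain $S_t\in\{1,\dots,K\}$, $K\ge2$, jumps from $i$ to $j\ne i$ with probability $r\lambda_{ij}$. The edge set $\mathcal E=\{(i,j):\lambda_{ij}>0\}$ is strongly connected, and $\pi$ is the stationary law. Given the hidden path, the observations $O_t$ are independent with laws $P_{S_t}$ on a standard Borel space.

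Throughout, the $P_i$ are distinct and mutually absolutely continuous, and

$$\ell_{ij}=\log\frac{dP_j}{dP_i}\quad\text{satisfies}\quad \mathbb E_je^{\tau\ell_{ij}}<\infty\quad\text{for some }\tau>0\text{ and all }i\ne j.$$

Here $\mathbb E_j$ refers to independent observations with law $P_j$. Since $\mathbb E_je^{-\ell_{ij}}=1$, the exponential moment is two-sided. Put

$$L=\log(1/r),\quad \lambda_i=\sum_{j\ne i}\lambda_{ij},\quad \sigma_{ij}=\pi_i\lambda_{ij},\quad D_{ij}=\mathbb E_j\ell_{ij},\quad C_B=\sum_{\mathcal E}\frac{\sigma_{ij}}{D_{ij}}.$$

A controller draws its state $Y_t$ from a time-independent kernel given $(Y_{t-1},O_t)$, and estimates $S_t$ by a function of $Y_t$. Let $e_B$ be the least error probability of an estimate based on all observations up to time $t$. Let $m_\epsilon$ be the least number of states for which some controller, under some stationary law of $(S_t,Y_t)$, has error at most $(1+\epsilon)e_B$.

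Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. The *rounding densities* are

$$N_{ij}(\alpha)=\inf\{\theta>0:\mathbb E_j\langle\theta\ell_{ij}\rangle^2\le\alpha\theta^2\},\qquad N(\alpha)=\sum_{\mathcal E}N_{ij}(\alpha).$$

Thus $1/N_{ij}(\alpha)$ is the spacing of the coarsest grid through zero to which $\ell_{ij}$ can be rounded with mean-square error at most $\alpha$.

Positive constants $c,C$ may change between lines. They depend on the model and on any indicated parameter, but never on $r$, $\epsilon$ or the controller. The parameter $r$ is always sufficiently small. We write $\|\cdot\|$ for the $L^1$ or total variation norm, and $\hat f(\theta)=\int e^{-2\pi\mathrm i\theta x}f(dx)$.

**Theorem 1 (Rounding law).** *For every $\gamma\in(0,1)$ there is $C=C_\gamma$ such that, for $r\le1/C$ and $C(\log L)/L\le\epsilon\le1/C$,*

$$\boxed{(1-\gamma)\,N(C\epsilon)\ \le\ \frac{m_\epsilon}{L}\ \le\ (1+\gamma)\,N(\epsilon/C)+C_0.}$$

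*The constant $C_0\ge0$ depends only on the model, and $C_0=0$ if all $\lambda_{ij}$ are positive. The upper bound is achieved by a deterministic controller.*

The remaining theorems are stated in the *nearly-Bayes limit*

$$r\to0,\qquad\epsilon\to0,\qquad\epsilon L/\log L\to\infty,$$

with the model fixed. They imply the corresponding statements with $r\downarrow0$ taken first. Call $\ell_{ij}$ *arithmetic* if it lies almost surely in $a\mathbb Z$ for some $a>0$, and let $a_{ij}$ be the largest such $a$.

**Theorem 2 (Arithmetic channels).** *The ratio $m_\epsilon/L$ stays bounded if $\ell_{ij}$ is arithmetic for every edge, and tends to infinity otherwise. In the first case, if all $\lambda_{ij}$ are positive,*

$$\frac{m_\epsilon}{L}\longrightarrow\sum_{i\ne j}\frac1{a_{ij}}.$$

This contains Theorem 1 of [1]. A coin whose bias switches between $1/3$ and $2/3$ has coefficient $2/\log2$. If the bias switches between $1/4$ and $1/2$, no finite coefficient exists.

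**Theorem 3 (Finite alphabets).** *Suppose the observations take $d\ge2$ values.*

*(i) For Lebesgue-almost every $(P_1,\dots,P_K)$,*

$$m_\epsilon=L\,\epsilon^{-\frac{d-1}{2d}+o(1)}.$$

*(ii) Let $K=d=2$, and suppose the ratio of the two values of $\ell_{12}$ is irrational, with irrationality exponent $\mu_*\in[2,\infty]$. Then*

$$\liminf\frac{\log(m_\epsilon/L)}{\log(1/\epsilon)}=\frac1{2\mu_*},\qquad \limsup\frac{\log(m_\epsilon/L)}{\log(1/\epsilon)}=\frac12-\frac1{2\mu_*}.$$

**Theorem 4 (Continuous likelihood ratios).** *If the law of $\ell_{ij}$ has a Lebesgue density for every edge, then*

$$m_\epsilon\sim\frac{L}{\sqrt{24\,C_B\,\epsilon}}\Bigg(\sum_{\mathcal E}\Big(\frac{\sigma_{ij}}{D_{ij}^2}\Big)^{1/3}\Bigg)^{3/2}.$$

For two Gaussian laws with a common variance and divergence $D$, this reads $m_\epsilon\sim L/\sqrt{6D\epsilon}$.

The converse has two steps. Section 2 shows that a good controller produces, for each edge, an efficient cover of an interval by translates of one kernel, and that different edges use essentially different states. Section 3 shows that an efficient cover with few centers forces the likelihood ratio to lie near a coarse grid. Section 4 gives the construction, and Sections 5–7 prove the four theorems.

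## 2 Posterior covers for every transition

We omit the subscripts $ij$ on $\ell$ and $D$ when the pair is fixed. The function $\theta^{-2}\mathbb E_j\langle\theta\ell\rangle^2$ is continuous, is at most $1/(4\theta^2)$, and tends to $\mathbb E_j\ell^2>0$ as $\theta\downarrow0$. Hence there are $\alpha_0\in(0,1)$ and $\theta_0>0$ such that, for all pairs and $0<\alpha\le\alpha_0$, the infimum defining $N_{ij}(\alpha)$ is attained and

$$\theta_0\le N_{ij}(\alpha)\le\frac1{2\sqrt\alpha}.\tag{1}$$

Let $\rho$ be the law of $\ell$ under $P_j$, and put

$$h(x)=(1-e^x)_+,\qquad k(x)=\mathbb E_jh(x-\ell)-h(x).$$

**Lemma 5.** *The kernel $k$ is bounded, continuous and nonnegative. It satisfies $\int k=D$ and $\int|x|k(x)\,dx<\infty$, and in the sense of distributions*

$$k''-k'=\rho-\delta_0.\tag{2}$$

*Proof.* Boundedness and continuity are inherited from $h$. Jensen's inequality and $\mathbb E_je^{-\ell}=1$ give $k\ge0$. If $V$ is standard exponential, then $h(x)=\Pr(x<-V)$. So for fixed $\ell$, the function $h(x-\ell)-h(x)$ has integral $\ell$ and first absolute moment at most $|\ell|(|\ell|+1)$. Finally, $h''-h'=\delta_0$. □

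A finite positive measure $\nu$ is a *cover* of $[0,H]$ if $k*\nu\ge1$ there. Its *excess* is

$$\Delta=D\|\nu\|-H=\|k*\nu-\mathbf 1_{[0,H]}\|.$$

Put $\omega=\nu-D^{-1}\mathbf 1_{[0,H]}dx$. The first moment of $k$ gives $\|D^{-1}k*\mathbf 1_{[0,H]}-\mathbf 1_{[0,H]}\|\le C$, and therefore

$$\|k*\omega\|\le\Delta+C,\qquad\|\omega\|\le(2H+\Delta)/D.\tag{3}$$

**Proposition 6 (Separated covers).** *Let $H=L-4\log L$, and consider an $m$-state controller with stationary error $e\le3C_BrL$. For every edge there are a cover $\nu_{ij}$ of $[0,H]$, with excess $\Delta_{ij}$, and a finite set $\Lambda_{ij}\subset\mathbb R$, such that*

$$\sum_{\mathcal E}\frac{\sigma_{ij}\Delta_{ij}}{D_{ij}}\le\frac er-C_BL+C\log L,\tag{4}$$

$$\sum_{\mathcal E}|\Lambda_{ij}|\le m,\qquad\nu_{ij}(\mathbb R\setminus\Lambda_{ij})\le C\sum_{l:(i,l)\in\mathcal E}\Delta_{il}.\tag{5}$$

*Proof.* Write $\mu_j(y)=\Pr(S_t=j,Y_t=y)$, and let $M_j$ be the transition matrix of the memory under $P_j$. Stationarity reads

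$$\mu_j=(1-r\lambda_j)\mu_jM_j+r\sum_{i\ne j}\lambda_{ij}\mu_iM_j.$$

Iterating gives, for any controller and stationary law,

$$\mu_j=r\sum_{i\ne j}\lambda_{ij}\sum_{t\ge1}(1-r\lambda_j)^{t-1}\mu_iM_j^t,\qquad\mu_i\ge(1-r\lambda_i)^t\mu_iM_i^t.\tag{6}$$

**A sequential test inside the controller.** Fix $i$, and let $A_i$ be the set of states decoded as $i$. Start the memory from $\mu_i/\pi_i$. At each time $t\ge0$, accept if $Y_t\notin A_i$. Otherwise reject with probability $L^{-2}$, and with the remaining probability read an observation and update the memory. Let $T_{ij}$ be the mean number of observations read under $P_j$.

Since $r\lambda_j\le L^{-2}$, the first part of (6) gives $\mu_j(A_i)\ge r\sigma_{ij}(T_{ij}-1)$. Thus

$$e\ge r\sum_{\mathcal E}\sigma_{ij}(T_{ij}-1).\tag{7}$$

In particular $T_{ij}\le CL$ on edges. Let $p$ and $q$ be the acceptance probabilities under $P_j$ and $P_i$. Using the second part of (6) for $q$, we obtain for every edge

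$$1-p=\frac{T_{ij}}{L^2-1}\le\frac CL,\qquad q\le\frac e{\pi_i}\sum_{t\ge0}\Big(\frac{1-L^{-2}}{1-r\lambda_i}\Big)^t\le CrL^3.\tag{8}$$

**The cover.** Regard the test as a chain on $A_i\cup\{\mathrm{acc},\mathrm{rej}\}$, where being at $y\in A_i$ means that an observation is about to be read. Its initial law $\iota$ and update kernel $W(y'\mid y,o)$ do not depend on the hypothesis. Let $n_j(y)$ be the mean number of visits to $y$ under $P_j$, counting a terminal state once. Then

$$n_j(y')=\iota(y')+\sum_{y\in A_i}n_j(y)\int W(y'\mid y,o)\,P_j(do),$$

and the same equation holds with $i$ in place of $j$. Discard the unvisited states of $A_i$, which are the same under all hypotheses, and put $z_y=\log(n_j(y)/n_i(y))$.

For $x\ge0$, subtract $e^x$ times the equation for $n_i$ from the equation for $n_j$. Take positive parts, move them inside the sum and integral, and sum over $y'$. The initial term drops out because $1-e^x\le0$, leaving

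$$p-e^xq+\sum_{y\in A_i}n_j(y)h(x-z_y)\le\sum_{y\in A_i}n_j(y)\,\mathbb E_jh(x-z_y-\ell).$$

By (8), it follows that $\sum_yn_j(y)k(x-z_y)\ge1-C/L$ on $[0,H]$. Therefore

$$\nu_{ij}=(1-C/L)^{-1}\sum_{y\in A_i}n_j(y)\,\delta_{z_y}$$

is a cover, and

$$D_{ij}T_{ij}-H\le\Delta_{ij}\le D_{ij}T_{ij}-H+C.\tag{9}$$

Together with (7), this proves (4).

**Different edges use different states.** Let $v(y)$ be $r$ plus the $P_i$-probability of acceptance from $y$. For $y\in A_i$ put

$$v(y,o)=\sum_{y'}W(y'\mid y,o)v(y'),\qquad Q_y(do)=\frac{v(y,o)}{v(y)}P_i(do).$$

First-step conditioning shows that $Q_y$ is a probability measure. It does not depend on $j$. By Jensen's inequality, the mean increment of $\log v$ from $y$ under $P_j$ is at most

$$\mathbb E_j\log\frac{dQ_y}{dP_i}=D_{ij}-D(P_j\|Q_y).$$

By (8), the mean of $\log v$ is initially at most $\log(r+q)\le-L+3\log L+C$, and finally at least $-L(1-p)\ge-C$. Its total mean increase is therefore at least $H$. Summing the increments, which are bounded, and using (9), we get

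$$\sum_{y\in A_i}n_j(y)D(P_j\|Q_y)\le\Delta_{ij}.\tag{10}$$

Pinsker's inequality gives $D(P_j\|Q_y)+D(P_l\|Q_y)\ge c$ for $l\ne j$. Assign each $y\in A_i$ to one edge $(i,j)$ that maximizes $n_j(y)$, and let $\Lambda_{ij}$ consist of the centers $z_y$ of the states assigned to that edge. If $y$ is assigned to $(i,l)$ with $l\ne j$, then

$$c\,n_j(y)\le n_j(y)D(P_j\|Q_y)+n_l(y)D(P_l\|Q_y).$$

Sum over these $y$ and apply (10). As the sets $A_i$ are disjoint, (5) follows. □

## 3 Efficient covers force accurate rounding

By (2), convolution with $k$ can be inverted at frequencies where $\hat\rho$ stays away from one. The definition of $N_{ij}(\alpha)$ bounds this inverse in $L^2$, whereas (3) controls the excess only in $L^1$. The next lemma connects the two norms without any regularity assumption on the symbol.

Let $J_a$ be the uniform probability density on $[-a,a]$, and let $\operatorname{Leb}$ denote Lebesgue measure.

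**Lemma 7 (Weak-type inversion).** *Let $\Pi$ be a probability measure on $\mathbb R$ with $\hat\Pi(\theta)\ne1$ for $\theta\ne0$. Let $B\in L^1$ vanish outside $[-b,b]$ and satisfy $|\hat B|\le A|1-\hat\Pi|$. Let $\mathcal T$ be the operator on $L^2$ with symbol $\hat B/(1-\hat\Pi)$. For every finite signed measure $f$ and all $a,s>0$,*

$$\operatorname{Leb}\{|\mathcal T(J_a*f)|>s\}\le\frac{4A\sqrt{1+b/a}}{s}\,\|f\|.$$

*Proof.* By the Jordan decomposition it suffices to treat $f\ge0$ with the constant $2$ in place of $4$. Fix $q\in(0,1)$ and $\lambda>0$.

**Filling to level $\lambda$.** For $0\le F\in L^1$, the map

$$w\mapsto(F+q\,\Pi*w-\lambda)_+$$

is a contraction on the nonnegative functions in $L^1$. Its fixed point $w_F$ is the limit of the iterates from zero. Hence $F\mapsto w_F$ preserves order and commutes with translations. Put

$$g_F=F+q\,\Pi*w_F-w_F=\min\{F+q\,\Pi*w_F,\lambda\}.$$

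Then $0\le g_F\le\lambda$ and $\int g_F\le\|F\|$, and $g_F=\lambda$ wherever $w_F>0$. Consequently

$$\operatorname{Leb}\{w_F>0\}\le\|F\|/\lambda,\qquad\int g_F^2\le\lambda\|F\|.\tag{11}$$

**Localization.** Take $F=J_a*f$ and $F^*=(1+b/a)J_{a+b}*f$. For $|t|\le b$ we have $F(\cdot-t)\le F^*$, and so $w_F(\cdot-t)\le w_{F^*}$. Thus $B*w_F$ vanishes almost everywhere outside $\{w_{F^*}>0\}$.

Let $\mathcal T_q$ be convolution with $B*\sum_{n\ge0}q^n\Pi^{*n}$. By the definition of $g_F$,

$$\mathcal T_qF=\mathcal T_qg_F+B*w_F.$$

For $|z|\le1$ we have $|1-qz|^2-q|1-z|^2=(1-q)(1-q|z|^2)\ge0$. Hence $\mathcal T_q$ has norm at most $A/\sqrt q$ on $L^2$. Chebyshev's inequality and (11) give

$$\operatorname{Leb}\{|\mathcal T_qF|>s\}\le\frac{(1+b/a)\|f\|}\lambda+\frac{A^2\lambda\|f\|}{qs^2}.$$

As $q\uparrow1$, dominated convergence of the symbols gives $\mathcal T_qF\to\mathcal TF$ in $L^2$. Pass to an almost everywhere convergent subsequence, apply Fatou's lemma, and choose $\lambda=s\sqrt{1+b/a}/A$. □

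**Lemma 8 (A test function that detects centers).** *Fix $\gamma\in(0,1)$. For all large $R$ there is a smooth function $\varphi$, supported in $[-R,R]$, with $\int\varphi\ge1/2$, $\|\varphi\|\le C_\gamma$, and*

$$\varphi(x)\le0\quad\Big(|x|\ge\frac{1+\gamma}2\Big),\qquad|\hat\varphi(u)|\le\frac{C_\gamma}{Ru^2}\quad(|u|\ge1).$$

*Proof.* Put

$$\Phi(x)=\big((1+\gamma)^2-4x^2\big)\Big(\frac{\cos\pi x}{1-4x^2}\Big)^2.$$

The quotient is the Fourier transform of $\frac\pi2\cos(\pi u)\mathbf 1_{\{|u|\le1/2\}}$. Thus $\Phi$ is smooth and $\hat\Phi$ is supported in $[-1,1]$. Also $\Phi,\Phi',\Phi''=O(x^{-2})$, so $\hat\Phi$ is continuous and vanishes at $\pm1$. Poisson summation gives

$$\int\Phi=\sum_{n\in\mathbb Z}\Phi(n+\tfrac12)=2\Phi(\tfrac12)>0.$$

Normalize $\Phi$ to have integral one. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$, and set $\varphi=\chi(\cdot/R)\Phi$. For $|u|\ge1$,

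$$4\pi^2u^2|\hat\varphi(u)|\le\|(\varphi-\Phi)''\|\le C_\gamma/R.$$

The other properties are immediate. □

**Proposition 9 (Number of centers in a cover).** *For every $\gamma\in(0,1)$ there is $\delta\in(0,1)$ with the following property. Let $\nu$ be a cover of $[0,H]$ for the pair $(i,j)$, with excess $\Delta$, and let $\Lambda$ be a finite set. If $0<\alpha\le\alpha_0$,*

$$\Delta+1\le\delta\alpha H\quad\text{and}\quad\nu(\mathbb R\setminus\Lambda)\le\delta H,$$

*then $|\Lambda|\ge(1-\gamma)N_{ij}(\alpha)H$.*

*Proof.* Within this proof write $N=N_{ij}(\alpha)$. We choose $R$ large and then $\delta$ small, both depending only on $\gamma$ and the model. Put

$$\kappa(x)=N\varphi(Nx),\qquad J=J_{\gamma/N},\qquad\beta=\frac{\alpha N^2}R\le1,\qquad\Pi=\frac{\rho+\beta J}{1+\beta}.$$

The added term $\beta J$ controls the frequencies above $N$, where nothing is assumed about $\rho$.

**The symbol.** We have $(1+\beta)(1-\hat\Pi)=1-\hat\rho+\beta(1-\hat J)$. The function $1-\hat J$ is real and positive away from zero. It is at most $C\theta^2/N^2$, and at least $c_\gamma$ for $|\theta|\ge N$. For $|\theta|\le N$, the definition of $N$ gives

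$$\operatorname{Re}(1-\hat\rho(\theta))\ge8\,\mathbb E_j\langle\theta\ell\rangle^2\ge8\alpha\theta^2.$$

In a fixed neighborhood of zero we also have $|\operatorname{Im}\hat\rho(\theta)|\ge\pi D|\theta|$. Hence

$$|1-\hat\Pi(\theta)|\ge\begin{cases}c\,\alpha(\theta^2+|\theta|),&|\theta|\le N,\\ c_\gamma\beta,&|\theta|\ge N.\end{cases}\tag{12}$$

**The smoothed cover is nearly constant.** Let $\omega$ be as in (3), and put

$$u=\kappa*J*\omega,\qquad B_1=\kappa'-\kappa'',\qquad B_2=\beta(\kappa-\kappa*J).$$

Both $B_1$ and $B_2$ vanish outside $[-b,b]$, where $b=(R+1)/N$. By (2),

$$(1+\beta)(\delta_0-\Pi)*u=B_1*J*(k*\omega)+B_2*J*\omega.\tag{13}$$

Lemma 8 and $N\ge\theta_0$ give

$$\begin{aligned}|\hat B_1|&\le C_\gamma(\theta^2+|\theta|),&|\hat B_2|&\le C_\gamma\alpha\theta^2/R&&(|\theta|\le N),\\|\hat B_1|&\le C_\gamma N^2/R=C_\gamma\beta/\alpha,\qquad&|\hat B_2|&\le C_\gamma\beta/R&&(|\theta|\ge N).\end{aligned}$$

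By (12), Lemma 7 applies to $B_1$ with $A=C_\gamma/\alpha$ and to $B_2$ with $A=C_\gamma/R$. In both cases $a=\gamma/N$, so $\sqrt{1+b/a}\le C_\gamma\sqrt R$. Solve (13) for $u$ by Fourier transform and use (3). This yields

$$\operatorname{Leb}\Big\{|u|>\frac1{8D}\Big\}\le C_\gamma\sqrt R\Big(\frac{\Delta+1}\alpha+\frac HR\Big)\le C_\gamma\Big(\delta\sqrt R+\frac1{\sqrt R}\Big)H.$$

**Counting.** Let $\nu'$ be the restriction of $\nu$ to $\mathbb R\setminus\Lambda$. By Markov's inequality, $|\kappa*J*\nu'|\le1/(8D)$ outside a set of measure $C_\gamma\delta H$. Also $H\ge1/\delta$, so $2b\le2(R+1)\delta H/\theta_0$.

With $R$ and then $\delta$ suitably chosen, there is therefore a subset of $[b,H-b]$ of measure at least $(1-\gamma)H$ on which

$$\kappa*J*(\nu-\nu')=\frac1D\int\varphi+u-\kappa*J*\nu'\ge\frac1{4D}.$$

The function $\kappa*J$ is nonpositive at distances at least $(1+3\gamma)/(2N)$ from zero. Every point of this subset thus lies within that distance of $\Lambda$, which gives

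$$|\Lambda|\,\frac{1+3\gamma}N\ge(1-\gamma)H.$$

Running the argument with $\gamma/4$ in place of $\gamma$ proves the claim. □

## 4 A deterministic counter witness

We round each likelihood ratio and then rescale it, so that it is again the logarithm of a density with respect to $P_i$.

**Lemma 10 (Rounded scores).** *After decreasing $\alpha_0$ if necessary, the following holds. Let $\theta\ge\theta_0$, let $\ell+\xi$ be a point of $\theta^{-1}\mathbb Z$ nearest to $\ell=\ell_{ij}$, and suppose $\mathbb E_j\xi^2\le\alpha$ with $0<\alpha\le\alpha_0$. There is $s=1+O(\sqrt\alpha)$ such that the score $g=s(\ell+\xi)$ satisfies*

$$\mathbb E_ie^g=1,\qquad\mathbb E_jg\ge D-C\alpha\ge D/2,\qquad\mathbb E_jg^2\le C,\qquad\mathbb E_je^{-g/2}\le1.$$

*Under every $P_l$, each of the events $g\ge c$ and $g\le-c$ has probability at least $c$. If $\rho$ has a density, then as $\theta\to\infty$ one may take $s\to1$ with*

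$$\mathbb E_jg\ge D-\frac{1+o(1)}{24\theta^2}.\tag{14}$$

*Proof.* Put $s=1+t$, $X_t=t\ell+s\xi$ and $\psi(x)=e^x-1-x$. Then

$$\mathbb E_ie^g-1=\mathbb E_je^{X_t}-1=tD+s\,\mathbb E_j\xi+\mathbb E_j\psi(X_t).\tag{15}$$

For small $|t|$, convexity, the exponential moment of $\ell$ and the bound $|\xi|\le1/(2\theta_0)$ give

$$0\le\mathbb E_j\psi(X_t)\le\tfrac12\mathbb E_j\psi(2t\ell)+\tfrac12\mathbb E_j\psi(2s\xi)\le C(t^2+\alpha).$$

So for a large constant $C'$ and small $\alpha_0$, expression (15) takes opposite signs at $t=\pm C'(|\mathbb E_j\xi|+\alpha)$. Choose a zero between these points. There $D-\mathbb E_jg=\mathbb E_j\psi(X_t)\le C\alpha$. The second-moment bound is immediate.

As $\alpha\to0$, $g$ tends to $\ell$ in $P_j$-probability, uniformly in $\theta$. By absolute continuity the same holds under every $P_l$. The ratio $\ell$ takes both signs with positive probability, $\mathbb E_je^{-\ell/2}<1$, and $e^{-g/2}\le C(1+e^{-\ell})$. These facts give the remaining general assertions.

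If $\rho$ has a density, the Riemann–Lebesgue lemma shows that $\theta\xi$ converges in law to the uniform distribution on $[-1/2,1/2]$. Thus $\mathbb E_j\xi=o(1/\theta)$ and $\mathbb E_j\xi^2\sim1/(12\theta^2)$, the usual quantization noise. Taking $\alpha=1/(4\theta^2)$ gives $t=o(1/\theta)$. For fixed $\eta\in(0,1)$, convexity yields

$$\mathbb E_j\psi(X_t)\le\eta\,\mathbb E_j\psi\Big(\frac{t\ell}\eta\Big)+(1-\eta)\,\mathbb E_j\psi\Big(\frac{s\xi}{1-\eta}\Big)=\frac{1+o(1)}{24(1-\eta)\theta^2}.$$

Letting $\eta\downarrow0$ proves (14). □

The controller repeats sequential tests, in the manner of Page [14], and runs only one counter at a time.

**Proposition 11.** *For each pair $i\ne j$, choose a score $g_{ij}$ as in Lemma 10, with parameters $\theta_{ij},s_{ij}$. There is a deterministic controller such that, under every stationary law,*

$$m\le(L+6\log L)\sum_{i\ne j}\frac{\theta_{ij}}{s_{ij}}+(\log L)^C,\qquad e\le rL\sum_{\mathcal E}\frac{\sigma_{ij}}{\mathbb E_jg_{ij}}+Cr\log L.$$

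*Proof.* **Construction.** Fix a finite partition of the observation space on which the laws $P_l$ are distinct. A *classifier* reads $\lceil C\log L\rceil$ observations, stores their cell counts, and returns the index of the nearest cell distribution. It has $(\log L)^{O(1)}$ states. By Hoeffding's inequality, it errs with probability at most $L^{-4}$ under each $P_l$.

The controller holds a label $i$, which is its decision, and has three phases.

1. *Watch.* Run the classifier repeatedly until it returns an index other than $i$.
2. *Select.* Run the classifier once on fresh observations. If it returns $i$, go back to watching. Otherwise call its output $j$.
3. *Confirm $(i,j)$.* Add the scores $g_{ij}$, starting from zero, until the sum leaves $(-4\log L,\,L+2\log L)$. An upper exit changes the label to $j$. After either exit, go back to watching.

The sum is a multiple of $s_{ij}/\theta_{ij}$, which gives the state count. Call the initial watch state with label $i$ *home $i$*.

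**Estimates under a fixed law $P_j$.** We use three facts about confirmations.

First, any confirmation, from any state, ends in mean time at most $CL^2$. Indeed, the steps put mass at least $c$ on each of $[c,\infty)$ and $(-\infty,-c]$. For such steps the Kolmogorov–Rogozin inequality [15] bounds by $CL/\sqrt n$ the probability that a sum of $n$ steps lies in any given interval of length $2L$.

Second, a confirmation $(i,j)$ started at zero has a lower exit with probability at most $L^{-2}$. This is the maximal inequality for the supermartingale $\exp(-\frac12\sum g_{ij})$. Its mean duration is at most $L/\mathbb E_jg_{ij}+C\log L$, by Wald's identity and Lorden's bound $\mathbb E_jg_{ij}^2/\mathbb E_jg_{ij}$ on the mean overshoot of a level [16].

Third, a confirmation $(j,l)$ started at zero has an upper exit with probability at most $rL^{-2}$, because $\exp(\sum g_{jl})$ is a martingale.

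Let $U_j(y)$ be the mean time to reach home $j$ from $y$. From any state, the next home is reached in mean time at most $CL^2$. From home $i\ne j$, the next home is home $j$ with probability $1-O(L^{-2})$. Hence

$$U_j(y)\le CL^2\quad\text{for all }y.\tag{16}$$

From a watch state with label $i\ne j$, a confirmation $(i,j)$ starts within three classifier runs with probability $1-O(L^{-4})$. This holds whatever counts are already stored, because selection uses fresh observations. The second fact and (16) then give

$$U_j(y)\le L/\mathbb E_jg_{ij}+C\log L\quad\text{for such }y.\tag{17}$$

Now start at home $j$ and run for $t$ steps. Each departure from the watch states with label $j$ needs a classifier error. By (16), the mean time spent outside these states is at most $tL^{-4}\cdot CL^2=CtL^{-2}$. Similarly, by the third fact, the mean time spent with a wrong label is at most $trL^{-2}\cdot CL^2=Crt$.

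**Stationary error.** The sum $\sum_{t\ge1}(1-r\lambda_j)^{t-1}M_j^t(y,\cdot)$ in (6) is the mean occupation measure up to an independent geometric time of mean $1/(r\lambda_j)$. Split this occupation at the first visit to home $j$.

The $\mu_j$-mass outside the watch states with label $j$ is then at most $CrL^2+CL^{-2}=O(L^{-2})$, for every $j$. The $\mu_j$-mass of the wrong labels is at most

$$r\sum_{i\ne j}\lambda_{ij}\sum_y\mu_i(y)\big(U_j(y)+C\big).$$

Apply (17) on the watch states with label $i$. Apply (16) on their complement, which has $\mu_i$-mass $O(L^{-2})$. Summing over $j$ proves the error bound. □

## 5 The Bayes scale and the matched bounds

The leading term below is that of [4]. We need the remainder because $\epsilon$ may shrink with $r$.

**Proposition 12.** $e_B=C_BrL+O(r\log L)$.

*Proof.* Apply Proposition 11 with all $\theta_{ij}=\sqrt L$ and $\alpha=1/(4L)$. Run the controller from a fixed state, with the hidden chain stationary. Each decision is a function of the observations, so its error is at least $e_B$. The Cesàro limit of the joint laws is stationary. Hence $e_B\le C_BrL+Cr\log L$.

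Conversely, a controller can store the cells of the last $n$ observations in a finite partition and decode optimally. Let $n$ grow along refining partitions that generate the Borel sets. By martingale convergence these errors tend to $e_B$. Apply (4), whose left side is nonnegative and whose constant does not depend on the controller. □

*Proof of Theorem 1.* Let $(\log L)/L\le\epsilon\le1$, and take a controller with error at most $(1+\epsilon)e_B$. Propositions 6 and 12 give

$$\sum_{\mathcal E}\frac{\sigma_{ij}\Delta_{ij}}{D_{ij}}\le C_B\epsilon L+C\log L.\tag{18}$$

With (5), this shows that $\Delta_{ij}+1$ and $\nu_{ij}(\mathbb R\setminus\Lambda_{ij})$ are at most $C_1\epsilon H$, for a constant $C_1$. Let $\delta$ be given by Proposition 9 for $\gamma/2$, and put $\alpha=C_1\epsilon/\delta$. When $\alpha\le\alpha_0$, that proposition applies to every edge. Therefore

$$m\ge\sum_{\mathcal E}|\Lambda_{ij}|\ge(1-\gamma/2)N(\alpha)H\ge(1-\gamma)N(\alpha)L.$$

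Since $N$ is nonincreasing, this is the lower bound for every large enough $C$.

For the upper bound put $\alpha=\epsilon/C$. Use Proposition 11 with $\theta_{ij}=N_{ij}(\alpha)$ on edges and $\theta_{ij}=N_{ij}(\alpha_0)$ on the other pairs. By Lemma 10 and Proposition 12,

$$\frac e{e_B}\le1+C_2\Big(\alpha+\frac{\log L}L\Big),$$

with $C_2$ depending only on the model. For large $C$, this is at most $1+\epsilon$ throughout the stated range. On edges $s_{ij}=1+O(\sqrt\alpha)$, and $N(\alpha)\ge\theta_0$. So for large $C$ the edge counters and the classifiers use at most $(1+\gamma)N(\alpha)L$ states. The other counters use at most $C_0L$ states, and there are none when all rates are positive. □

The same argument gives the memory cost of Wald's first-order efficiency.

**Corollary 13 (Sequential tests).** *Fix $i\ne j$. Consider homogeneous, possibly randomized, finite-state sequential tests that accept with probability at most $r$ under $P_i$. Require that under $P_j$ they reject with probability at most $1/L$ and stop in mean time at most $(1+\epsilon)L/D_{ij}$. Their least number of nonterminal states obeys Theorem 1, with $N_{ij}$ in place of $N$ and $C_0=0$.*

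*Proof.* The reachable states and transitions are the same under both laws, so the mean stopping time is also finite under $P_i$. The covering step of Proposition 6 gives a cover with at most one center per state and excess at most $\epsilon L+C\log L$. Apply Proposition 9 to its support. The upper bound is achieved by a single confirmation $(i,j)$. □

## 6 Arithmetic channels and finite alphabets

*Proof of Theorem 2.* As $\alpha\downarrow0$, $N_{ij}(\alpha)$ increases to a limit $\theta\in(0,\infty]$. If $\theta$ is finite, continuity gives $\mathbb E_j\langle\theta\ell_{ij}\rangle^2=0$. Then $\ell_{ij}$ is arithmetic and $\theta\ge1/a_{ij}$. Conversely, an arithmetic ratio satisfies $N_{ij}(\alpha)\le1/a_{ij}$ for every $\alpha$. The limit is therefore $1/a_{ij}$ in the arithmetic case and infinite otherwise. Apply Theorem 1 and let $\gamma\downarrow0$. □

*Proof of Theorem 3.* Fix an edge, and suppose that all letters have positive probability and $\ell(d)\ne0$. This holds almost everywhere in (i) and always in (ii). Put $x_o=\ell(o)/\ell(d)$ for $o<d$, and

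$$q_*(\eta)=\min\Big\{q\in\mathbb Z_{\ge1}:\max_{o<d}\langle qx_o\rangle\le\eta q\Big\}.$$

For small $\alpha$ we claim that

$$c\,q_*(C\sqrt\alpha)\le N_{ij}(\alpha)\le C\,q_*(c\sqrt\alpha).\tag{19}$$

The upper bound follows by taking $\theta=q/|\ell(d)|$. For the lower bound, $\theta=N_{ij}(\alpha)$ satisfies $\langle\theta\ell(o)\rangle\le C\sqrt\alpha\,\theta$ for every letter. The integer $q$ nearest to $\theta|\ell(d)|$ is then positive and comparable to $\theta$. The triangle inequality gives $\langle qx_o\rangle\le C\sqrt\alpha\,q$.

**(i)** The map $(P_i,P_j)\mapsto\ell\in\mathbb R^d$ is a submersion where $P_i\ne P_j$. Indeed, the image of its differential is the sum of the distinct hyperplanes $\{u:\mathbb E_iu=0\}$ and $\{u:\mathbb E_ju=0\}$. The map $\ell\mapsto x$ is also a submersion. It therefore suffices to consider almost every $x\in\mathbb R^{d-1}$.

By the Borel–Cantelli lemma, almost every $x$ satisfies, for every $\delta>0$ and all $q\ge1$,

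$$\max_o\langle qx_o\rangle\ge c_\delta\,q^{-(1+\delta)/(d-1)}.\tag{20}$$

This gives $q_*(\eta)\ge c_\delta\,\eta^{-(d-1)/(d+\delta)}$.

Dirichlet's theorem [17] supplies, for every $Y>1$, a positive integer $q\le Y$ with $\max_o\langle qx_o\rangle\le Y^{-1/(d-1)}$. By (20), $q\ge c_\delta Y^{1/(1+\delta)}$. Hence

$$q_*\big(C_\delta Y^{-\frac1{d-1}-\frac1{1+\delta}}\big)\le Y.$$

Letting $\delta\downarrow0$ shows that $q_*(\eta)=\eta^{-(d-1)/d+o(1)}$. Now use (19) and Theorem 1.

**(ii)** The two edges have the same number $x$, and $q_*(\eta)$ is the least denominator of a fraction within $\eta$ of $x$. Let $p_n/q_n$ be the convergents of $x$, and put $\eta_n=|x-p_n/q_n|$. We use the standard relations

$$\frac1{2q_nq_{n+1}}<\eta_n<\frac1{q_nq_{n+1}},\qquad\mu_*=1+\limsup_n\frac{\log q_{n+1}}{\log q_n}.$$

Let $\eta_{n+1}\le\eta<\eta_n$. Then $q_*(\eta)\le q_{n+1}$. A fraction $p/q$ within $\eta$ of $x$ differs from $p_n/q_n$ by at least $1/(qq_n)$ and by less than $2\eta_n$. Thus $q_*(\eta)>q_{n+1}/2$.

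On this range of $\eta$, the extreme values of $\log q_*(\eta)/\log(1/\eta)$ are therefore, up to $o(1)$,

$$\frac{\log q_{n+1}}{\log(q_{n+1}q_{n+2})}\qquad\text{and}\qquad\frac{\log q_{n+1}}{\log(q_nq_{n+1})}.$$

The liminf is $1/\mu_*$ and the limsup is $1-1/\mu_*$. Again (19) and Theorem 1 finish the proof. □

## 7 Sharp coefficient for continuous likelihood ratios

Theorem 1 leaves a constant factor in $\epsilon$ undetermined. When $\rho$ has a density we remove it by charging each gap between centers, as in [1]. Here the charge is cubic in the length of the gap.

*Proof of Theorem 4.* Put $b_{ij}=\sigma_{ij}/D_{ij}^2$ and $Z=\sum_{\mathcal E}b_{ij}^{1/3}$, and fix $\gamma\in(0,1)$.

**Upper bound.** In Proposition 11 take

$$\theta_{ij}=(1+\gamma)\,b_{ij}^{1/3}\sqrt{\frac Z{24C_B\epsilon}}$$

on edges, and $\theta_{ij}=N_{ij}(\alpha_0)$ on the other pairs. By (14) and Proposition 12,

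$$\frac{e-e_B}{rL}\le\sum_{\mathcal E}\frac{b_{ij}}{24\theta_{ij}^2}+o(\epsilon)=\frac{C_B\epsilon}{(1+\gamma)^2}+o(\epsilon).$$

The controller is thus eventually feasible. It has at most $(1+\gamma+o(1))LZ^{3/2}/\sqrt{24C_B\epsilon}$ states.

**Equidistribution.** Take a feasible $m$-state controller, and let $\nu,\Lambda,\Delta$ belong to one edge in Proposition 6. By (5) and (18), both $\Delta$ and $\nu(\mathbb R\setminus\Lambda)$ are $O(\epsilon L)$.

Since $\rho$ has a density, $\hat\rho\ne1$ away from zero. By (2) and $\hat k(0)=D$, the transform $\hat k$ has no zero. Wiener's theorem [18] states that $k*L^1$ is then dense in $L^1$. For every $\eta>0$ choose $f\in L^1$ with $\|\rho-f*k\|\le\eta$. By (3),

$$\|\rho*\omega\|\le\|f\|(\Delta+C)+C\eta L.$$

Thus $\|\rho*\omega\|=o(L)$. Since $\rho$ has a finite first moment, it follows that

$$\|\rho*\nu-D^{-1}\mathbf 1_{[0,H]}\|=o(L).\tag{21}$$

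**Gap penalty.** Let $n=\lceil\gamma L/\sqrt\epsilon\rceil$, and cut $[0,H]$ at the points of $\Lambda$ and at the multiples of $H/n$. There are at most $|\Lambda|+n$ gaps, each of length at most $\sqrt\epsilon/\gamma$. Let $\phi$ be half the squared distance to the nearest cut point on $[0,H]$, and zero elsewhere.

Then $\phi$ vanishes on $\Lambda$, with $0\le\phi\le\epsilon/\gamma^2$ and $|\phi'|\le\sqrt\epsilon/\gamma$. Its second derivative is Lebesgue measure on $[0,H]$ minus positive atoms at the midpoints of the gaps. A gap of length $v$ contributes $v^3/24$ to $\int\phi$, so by convexity

$$\int\phi\ge\frac{H^3}{24(|\Lambda|+n)^2}.$$

Convolve (2) with $\nu$ and test against $\phi$. Mollification justifies this, because $k*\nu$ is continuous. The signed measure $\phi''+\phi'$ is carried by $[0,H]$ and has total mass zero, and $k*\nu\ge1$ there. Hence

$$\int\phi\,d(\rho*\nu-\nu)=\int(k*\nu-1)\,(\phi''+\phi')(dx)\le\Big(1+\frac{\sqrt\epsilon}\gamma\Big)\Delta.$$

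By (21) and $\int\phi\,d\nu=O_\gamma(\epsilon^2L)$, the left side equals $D^{-1}\int\phi+o(\epsilon L)$. Consequently

$$\Delta_{ij}\ge\frac{H^3}{24D_{ij}(|\Lambda_{ij}|+n)^2}-o(\epsilon L).$$

**Allocation among edges.** Insert this bound into (18) and apply Hölder's inequality:

$$(1+o(1))C_B\epsilon L\ge\frac{H^3}{24}\sum_{\mathcal E}\frac{b_{ij}}{(|\Lambda_{ij}|+n)^2}\ge\frac{H^3Z^3}{24(m+|\mathcal E|n)^2}.$$

Therefore $\liminf m_\epsilon\sqrt\epsilon/L\ge Z^{3/2}/\sqrt{24C_B}-|\mathcal E|\gamma$. Letting $\gamma\downarrow0$ in both bounds completes the proof. □

## 8 Scope and open questions

The results concern small tolerances that are at least a constant multiple of $(\log L)/L$. They do not give the exact coefficient at a fixed $\epsilon$, so the fixed-tolerance theorems of [1] are complementary to them. The constants depend on the model, including $K$.

For arithmetic channels with some forbidden transitions, we obtain the order $L$ but not the coefficient. The extra counters in our construction serve to recover from mistakes, and we do not know their least cost. For nonarithmetic finite channels, Theorem 1 determines $m_\epsilon$ only up to a constant rescaling of $\epsilon$. Whether irregular controllers can gain such a constant over counters remains open.
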